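# Deterministic Self-Stabilizing Weighted Vertex Cover Below Factor 2 in O(log Δ + log\* n) Synchronous Rounds with Unique Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Emek, Gil and Harlev (OPODIS 2022) gave a self-stabilizing $2(1+\varepsilon)$-approximation for minimum weight vertex cover that converges in $O(\log\Delta/(\varepsilon\log\log\Delta))$ rounds, where $\Delta$ is the maximum degree. We bring the ratio below 2 and keep the dependence on $\Delta$ logarithmic. For synchronous $n$-node networks with polynomially bounded integer weights, we obtain the following deterministic self-stabilizing algorithms with $O(\log n)$-bit messages.

- With unique identifiers and known bounds on $n$ and $\Delta$: a $\big(2-1/(4\Delta^{1+\eta})\big)$-approximation in $O(\log\Delta+\log^* n)$ rounds, for any constant $0<\eta\le1$.
- Under the same assumptions, for $\Delta\ge3$: a $(2-1/\Delta)$-approximation in $O(\log^2\Delta+\log^* n)$ rounds.
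- Without identifiers or global knowledge, for $1/\mathrm{poly}(n)\le\varepsilon\le1$: a $2(1+\varepsilon)$-approximation in $O\big(L+\log\Delta/\log(2+(\log\Delta)/L)\big)$ rounds, where $L=\log(2/\varepsilon)$.

To our knowledge, the first result is new even without faults and for factor exactly 2. There, the best deterministic bounds were $O(\log n)$ and bounds linear in $\Delta$.

**Keywords and phrases** self-stabilization, vertex cover, primal-dual, local rounding

## 1 Introduction

A *self-stabilizing* algorithm [9] reaches a correct output from every initial state, and so recovers from any transient fault. For an optimization problem, we want the recovery to be fast, the messages to be short, and the recovered solution to be good.

Emek, Gil and Harlev [10] approached these goals through linear programming duality. Their main result [10, Theorem 4.1] is a $2(1+\varepsilon)$-approximation for *minimum weight vertex cover (MWVC)* that converges in $O(\log\Delta/(\varepsilon\log\log\Delta))$ rounds with $O(\log n)$-bit messages. This bound deteriorates as the ratio approaches 2. Factor 2 is an obstacle without faults as well: the deterministic algorithms known to attain it take $O(\log n)$ rounds [5] or a number of rounds linear in $\Delta$ [2].

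Our main result, Theorem 4.1, passes this obstacle. It assumes a synchronous network with unique identifiers, polynomially bounded integer weights, and known bounds on $n$ and $\Delta$. For any constant $0<\eta\le1$, it gives a deterministic self-stabilizing algorithm with $O(\log n)$-bit messages and

$$\text{ratio } 2-\frac{1}{4\Delta^{1+\eta}}\quad\text{after}\quad O(\log\Delta+\log^* n)\text{ rounds.}$$

The round bound is always $O(\log n)$, and it is $o(\log n)$ whenever $\Delta=n^{o(1)}$. Known lower bounds show that the $\log^* n$ term is necessary and that the $\log\Delta$ term is within a factor $O(\log\log\Delta)$ of optimal (Section 1.2).

Theorem 4.1 has two costs compared with [10, Theorem 4.1]. It uses identifiers and global bounds, and it stores a polylogarithmic number of bits per incident edge. We therefore also prove Theorem 4.6, which has neither cost for $\varepsilon\ge1/\mathrm{poly}(n)$. It gives ratio $2(1+\varepsilon)$, is asymptotically never slower than [10], and depends logarithmically on $1/\varepsilon$. Its round bound is the fault-free bound of Ben-Basat et al. [5], so what it adds to their work is self-stabilization.

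### 1.1 Model

We use the message passing model of [10]. The network is a graph $G=(V,E)$ with $n$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. We write $N(v)$ for the neighbors of $v$ and $E(v)$ for its incident edges. Logarithms are to base 2.

Each node has an incorruptible *label* that contains a port numbering and a weight $w(v)\in\{0,1,\dots,\mathrm{poly}(n)\}$. In each synchronous round, a node updates its state and output, sends a message over each incident edge, and receives the messages sent to it in that round. As in [10, footnote 1], we regard the weights and degrees of a node's neighbors as part of its label. Resending these values in every round implements this convention at a cost of one round and $O(\log n)$ bits per edge.

In an *anonymous* network, the labels contain nothing else. In an *identified* network, they also contain unique $O(\log n)$-bit identifiers, the bound $\Delta$, and a common polynomial upper bound on $n$. Identifiers and global parameters are also assumed for the independent set algorithm of [10, Theorem 4.7].

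A *fault-free* algorithm starts from initial states of its choice. A self-stabilizing algorithm *converges in $T$ rounds* if, from any initial states, its outputs are correct and remain unchanged from round $T$ on. All our algorithms are deterministic.

### 1.2 Related Work

The algorithm of [10] builds on the fault-free algorithm of Bar-Yehuda, Censor-Hillel and Schwartzman [4]. Ben-Basat et al. [5] improved the fault-free bound for ratio $2+\varepsilon$ to $O(\log_\alpha\Delta+\alpha\log(2/\varepsilon))$, for any $\alpha\ge2$. With polynomial weights, this gives a deterministic 2-approximation in $O(\log n)$ rounds, matching the randomized bound of [18]. Åstrand and Suomela [2] attain factor 2 in $O(\Delta+\log^*W)$ rounds without identifiers, where $W$ is the largest weight. For fixed $\varepsilon$, Davies-Peck [8] gives a randomized $(2+\varepsilon)$-approximation in $O(\log n/\log^2\log n)$ rounds with unbounded messages.

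Hochbaum [15] obtained ratios below 2 sequentially, by removing an independent set from the half-integral part of an optimal fractional cover. Faour, Fuchs and Kuhn [11] obtain ratio $2-1/\rho+\varepsilon$ for arboricity $\rho$. This is a better ratio than ours, in a number of rounds polylogarithmic in $n$ for fixed $\varepsilon$. Amiri, Siebertz and Wawrzyniak [1] reach factor 2 in constant time on unweighted graphs excluding a fixed minor, using local exchanges to pay for the excess of a cover. Our exchange step is in the spirit of [1, 15]. Among self-stabilizing algorithms, Kiniwa [17] achieves ratio $2-1/\Delta$ for unweighted graphs in the shared memory model.

Faour et al. [12], extending the local rounding of Ghaffari and Kuhn [14], find an independent set of weight $\Omega(w(V)/\Delta)$ in $O(\log^2\Delta+\log^*n)$ rounds. Ghaffari and Grunau [13] recently broke the $\log^2\Delta$ barrier for rounding matchings. We avoid that barrier by giving up a factor $\Delta^\eta$ in weight.

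The compiler of Awerbuch and Varghese [3] (see also [21]) makes a deterministic algorithm self-stabilizing by sending its whole transcript in every round. Bitton et al. [6] give a transformer with short messages for a class of locally checkable problems.

Any constant approximation needs $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ rounds [20]. Deterministically finding an independent set of linear size on a cycle needs $\Omega(\log^*n)$ rounds [7, 22]. Hence so does any constant ratio below 2 for vertex cover.

## 2 Preliminaries

**Packings and duality.** A *packing* is a vector $y\in\mathbb R_{\ge0}^E$ whose loads $y(v)=\sum_{e\in E(v)}y_e$ satisfy $y(v)\le w(v)$ for all $v$. Packings are the feasible solutions of the dual of the vertex cover LP. By weak duality, $y(E):=\sum_e y_e\le\mathrm{OPT}$, the minimum weight of a vertex cover. A node is *$\beta$-tight* if $y(v)\ge(1-\beta)w(v)$. For node weights $w$ and a set $X$, we write $w(X)=\sum_{v\in X}w(v)$.

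**Known algorithms.** We use two fault-free algorithms for identified networks. Both are deterministic and send $O(\log n)$-bit messages. The second is needed only for Theorem 4.1(b).

▶ **Lemma 2.1** (Linial [23]). *A proper coloring with at most $\kappa\Delta^2$ colors, for an absolute constant $\kappa$, can be computed in $O(\log^*n)$ rounds.*

▶ **Lemma 2.2** ([12, Theorem 1.3(2)], with error parameter $1/10$). *For polynomially bounded positive integer weights, an independent set of weight at least $0.9\,w(V)/(\Delta+1)$ can be computed in $O(\log^2\Delta+\log^*n)$ rounds.*

## 3 Our Technique

The $\beta$-tight nodes of a suitable packing form a cover $C$ of weight at most $2\,\mathrm{OPT}/(1-\beta)$. Computing the packing takes $O(\log\Delta+\log(1/\beta))$ rounds, so we can afford $\beta=1/\mathrm{poly}(\Delta)$. It then suffices to save a $1/\mathrm{poly}(\Delta)$ fraction of $w(C)$.

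Consider a node $v\in C$. If its neighbors outside $C$ are heavy, then the edges to them carry dual value that the standard analysis counts twice although it is used only once. If they are light, we gain by exchanging $v$ for them. Such exchanges can be made simultaneously on any independent set.

We therefore need an independent set that holds a $1/\mathrm{poly}(\Delta)$ fraction of a given weight. We find it by $O(\log\Delta)$ halving steps, each guided by a coloring with a constant number of colors. Computing each coloring from scratch would take more than constant time. We instead arrange the steps in a binary recursion in which each call derives its coloring from its parent's in a constant number of rounds.

For self-stabilization, we modify the compiler of [3] so that only two transcript entries cross an edge in each direction per round. One entry follows a cyclic sweep, which removes disagreements between sender and receiver. The other is the earliest outdated entry, which drives the simulation forward. The modification is elementary, but we have not found it in the literature.

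▶ **Lemma 3.1.** *Let $\mathtt{Alg}$ be a deterministic fault-free algorithm with messages of at most $b\ge1$ bits. Suppose that both endpoints of every edge $e$ can compute from their labels a common number $T_e\ge1$ such that nothing is sent over $e$ after round $T_e$. Let $T=\max_eT_e$. Then there is a self-stabilizing algorithm that converges to the final output of $\mathtt{Alg}$ in $2T+1$ rounds. Its messages have $O(b+\log T)$ bits, and a node stores $O(bT_e)$ bits for each incident edge $e$.*

**Proof.** A message that $v$ sends in round $i$ of $\mathtt{Alg}$ is a function of its label and the messages it received before round $i$. Its final output is a function of its label and all the messages it received. Extend these functions arbitrarily to histories that cannot occur, and treat silence as a special message.

For each $e\in E(v)$, node $v$ stores two tables $\mathtt{in}_v^e$ and $\mathtt{sent}_v^e$ of $T_e$ messages, and a pointer into $\{1,\dots,T_e\}$. In every round it does the following.

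1. Treating its $\mathtt{in}$ tables as the received history, it computes its output and the messages $\mathtt{new}_v^e[i]$ that $\mathtt{Alg}$ would send over $e$ in each round $i\le T_e$.
2. For each $e$, it advances the pointer cyclically. It selects the pointer's index and, if one exists, the least index at which $\mathtt{sent}_v^e$ and $\mathtt{new}_v^e$ differ.
3. For each selected index $i$, it sends $(i,\mathtt{new}_v^e[i])$ over $e$ and sets $\mathtt{sent}_v^e[i]=\mathtt{new}_v^e[i]$.
4. For each pair $(i,\mu)$ received over $e$, it sets $\mathtt{in}_v^e[i]=\mu$.

Let $e=uv$. The tables $\mathtt{sent}_v^e$ and $\mathtt{in}_u^e$ undergo identical writes, and every index is written during the first $T_e$ rounds. Hence these tables are equal at the end of every round $t\ge T$.

Call an entry *correct* if it equals the corresponding message of the fault-free execution. We show by induction on $i$ that, at the end of every round $t\ge T+i$, all entries of index at most $i$ are correct. For $i=0$ there is nothing to prove.

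Let $i\ge1$ and $t\ge T+i$. When round $t$ begins, all entries of index less than $i$ are correct. So $\mathtt{new}_v^e[j]$ is correct for all $j\le i$, and every write at such an index is correct. Moreover, $\mathtt{sent}_v^e$ and $\mathtt{new}_v^e$ agree below index $i$. If $i\le T_e$, then either $\mathtt{sent}_v^e[i]$ is already correct, or $i$ is the least differing index and is written in this round. In both cases $\mathtt{sent}_v^e[i]=\mathtt{in}_u^e[i]$ is correct at the end of the round.

Thus all tables are correct from the end of round $2T$, and all outputs are correct from round $2T+1$. ◀

## 4 Results

### 4.1 Minimum Weight Vertex Cover Below Factor 2

▶ **Theorem 4.1.** *In synchronous identified networks with polynomially bounded integer weights, there are deterministic self-stabilizing algorithms with $O(\log n)$-bit messages that converge to*

*(a) a $\big(2-1/(4\Delta^{1+\eta})\big)$-approximation for MWVC in $O(\eta^{-3}\log\Delta+\log^*n)$ rounds, for any constant $0<\eta\le1$;*

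*(b) a $(2-1/\Delta)$-approximation for MWVC in $O(\log^2\Delta+\log^*n)$ rounds, if $\Delta\ge3$.*

We use two fault-free subroutines, which are constructed in Sections 4.2 and 4.3.

▶ **Lemma 4.2.** *Let $0<\beta\le1/2$ and $z=\lceil\log(1/\beta)\rceil$. Suppose that nodes have nonnegative weights and know the weights and degrees of their neighbors. An anonymous algorithm with $O(1)$-bit messages computes a packing whose $\beta$-tight nodes form a vertex cover. It uses an edge $uv$ only during the first $2\tau(D)$ rounds, where $D=\max\{\deg(u),\deg(v)\}$ and $\tau$ is an explicit nondecreasing function with*
$$\tau(D)=O\Big(z+\frac{\log D}{\log(2+(\log D)/z)}\Big).$$

▶ **Lemma 4.3.** *Let $0<\eta\le1$. In identified networks with polynomially bounded nonnegative integer weights, an independent set of weight at least $w(V)/(4\Delta^{1+\eta})$ can be computed in $O(\eta^{-3}\log\Delta+\log^*n)$ rounds with $O(\log n)$-bit messages.*

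**Overview of the algorithm.** Algorithm 1 has parameters $0<\beta<\gamma\le1/\Delta$. It calls a routine that finds an independent set holding at least a $\gamma$ fraction of the total weight. The first step reserves some dual value on every edge. The quantity $g(v)$ is the gain from exchanging $v$ for its neighbors outside the cover.

> **Algorithm 1** (fault-free).
>
> 1. Set $y^0_{uv}=\min\{w(u),w(v)\}/\Delta$ for each edge $uv$. Each node sends $\tilde w(v)=w(v)-y^0(v)\ge0$ to its neighbors.
> 2. Apply Lemma 4.2 to the weights $\tilde w$. Let $\tilde y$ be the packing, and let $C$ be its set of $\beta$-tight nodes.
> 3. Each $v\in C$ computes $g(v)=\max\{0,\ w(v)-w(N(v)\setminus C)\}$.
> 4. In the subgraph induced by $\{v\in C:g(v)>0\}$, find an independent set $I$ with $g(I)\ge\gamma\,g(C)$.
> 5. Output $U=(C\setminus I)\cup\bigcup_{v\in I}N(v)$.

**Analysis.** Let $y=y^0+\tilde y$. This is a packing for $w$. Every $v\in C$ satisfies
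$$w(v)-y(v)=\tilde w(v)-\tilde y(v)\le\beta\tilde w(v)\le\beta w(v),$$
so $v$ is also $\beta$-tight for $y$ and $w$.

▷ **Claim 4.4.** $U$ is a vertex cover, and $w(U)\le w(C)-\gamma\,g(C)$.

*Proof.* If an edge has an endpoint in $I$, its other endpoint is in $U$. Every other edge has an endpoint in $C\setminus I$, because $C$ is a cover.

Since $I$ is independent, $U$ arises from $C$ by deleting $I$ and adding the neighbors of $I$ outside $C$. All nodes of $I$ have positive gain, so
$$w(U)\le w(C)-\sum_{v\in I}\big(w(v)-w(N(v)\setminus C)\big)=w(C)-g(I).\qquad◁$$

▷ **Claim 4.5.** $(1+\gamma-\beta)\,w(U)\le2\,\mathrm{OPT}$.

*Proof.* Let $Y$ be the total $y$-value of the edges with exactly one endpoint in $C$. For each $v\in C$,
$$\sum_{u\in N(v)\setminus C}y_{uv}\ \ge\ \frac1\Delta\sum_{u\in N(v)\setminus C}\min\{w(u),w(v)\}\ \ge\ \frac{\min\{w(v),\,w(N(v)\setminus C)\}}{\Delta}\ =\ \frac{w(v)-g(v)}{\Delta}.$$
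Summing over $C$ and using $\gamma\le1/\Delta$ gives $Y\ge\gamma(w(C)-g(C))$. Every edge has one or two endpoints in $C$, so
$$(1-\beta)w(C)\le\sum_{v\in C}y(v)=2y(E)-Y\le2\,\mathrm{OPT}-\gamma\,w(C)+\gamma\,g(C).$$
Rearranging gives
$$\big(w(C)-\gamma g(C)\big)+(\gamma-\beta)\,w(C)\le2\,\mathrm{OPT}.$$
By Claim 4.4, both $w(C)-\gamma g(C)$ and $w(C)$ are at least $w(U)$. ◁

**Proof of Theorem 4.1.** For (a), use Lemma 4.3 in step 4, with $\gamma=1/(4\Delta^{1+\eta})$ and $\beta=\gamma/4$. Since $\gamma\le2/3$, we have $(2-\gamma)(1+3\gamma/4)\ge2$. Claim 4.5 therefore gives ratio $2-\gamma$.

For (b), use Lemma 2.2 in step 4, with $\gamma=0.9/(\Delta+1)$ and $\beta=0.1/(\Delta+1)$. For $\Delta\ge3$ we have $\gamma-\beta\ge1/(2\Delta-1)$. Claim 4.5 gives ratio at most $2/(1+1/(2\Delta-1))=2-1/\Delta$.

In both cases $z=O(\log\Delta)$, so step 2 takes $O(\log\Delta)$ rounds. Steps 1, 3 and 5 take $O(1)$ rounds. Allot to each step its worst-case number of rounds, which every node can compute from its label. The total $T$ is within the stated bound. Now apply Lemma 3.1 with $T_e=T$ for all edges. ◀

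**Message size.** The values $\Delta\tilde w(v)$ and $g(v)$ are polynomially bounded integers, so Algorithm 1 sends $O(\log n)$-bit messages. Lemma 3.1 preserves this bound. The self-stabilizing algorithm stores $O(T\log n)$ bits per incident edge.

### 4.2 Minimum Weight Vertex Cover in Anonymous Networks

In this section we prove Lemma 4.2 and deduce the following.

▶ **Theorem 4.6.** *Let $0<\varepsilon\le1$ and $L=\log(2/\varepsilon)$. In synchronous anonymous networks with polynomially bounded integer weights, a deterministic self-stabilizing algorithm converges to a $2(1+\varepsilon)$-approximation for MWVC in*
$$O\Big(L+\frac{\log\Delta}{\log(2+(\log\Delta)/L)}\Big)$$
*rounds. If $\varepsilon\ge1/\mathrm{poly}(n)$, its messages have $O(\log n)$ bits and a node stores $O(\log n)$ bits per incident edge.*

**Overview of the algorithm.** Algorithm 2 is the algorithm of Ben-Basat et al. [5] with two small changes. Its multiplier grows with time, so that $\Delta$ need not be known. Its budgets are smaller, so that levels change by at most one per iteration.

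Write $r(v)=w(v)-y(v)$, and say *tight* for $\beta$-tight. Nodes of weight zero are tight from the start. An edge is *active* if neither endpoint is tight. A non-tight node has a *level* and a *budget*,
$$\ell(v)=\lfloor\log(w(v)/r(v))\rfloor\le z-1,\qquad B(v)=2^{-\ell(v)-2}\,w(v).$$
Thus $2B(v)<r(v)\le4B(v)$. Each active edge $e$ has an increment $b_e$, and $b(v)$ denotes the sum of the increments of the active edges at $v$. Let $\alpha_t=\max\{2,\lfloor\sqrt{t/z}\rfloor\}$.

> **Algorithm 2** (fault-free). Initially $y=0$ and $b_{uv}=\frac14\min\{w(u)/\deg(u),\,w(v)/\deg(v)\}$. Iteration $t=1,2,\dots$ consists of two rounds, in which only active edges are used.
>
> 1. Add $b_e$ to $y_e$ on every active edge. Each node announces whether it became tight and, if not, whether its level grew. On each edge that remains active, halve $b_e$ once for each endpoint whose level grew.
> 2. Each non-tight node $v$ announces whether it is *light*, meaning $b(v)\le B(v)/\alpha_t$. On each active edge with two light endpoints, multiply $b_e$ by $\alpha_t$.

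Both endpoints of $e$ can maintain $y_e$ and $b_e$ from these announcements.

**Analysis.**

▷ **Claim 4.7.** After each step, $y$ is a packing and $b(v)\le B(v)$ for every non-tight $v$.

*Proof.* Both statements hold initially. In step 1, the load of a tight node does not change. For a non-tight node, $r(v)>2B(v)$ drops by at most $B(v)$. It therefore stays above $B(v)>0$, and the level grows by at most one. If the level grows, then $B(v)$ is halved, and so is every increment at $v$.

In step 2, the increments at $v$ change only if $v$ is light. In that case their sum becomes at most $\alpha_t b(v)\le B(v)$. ◁

▷ **Claim 4.8.** If an edge $e=uv$ is active after $T\ge2^{12}z$ iterations, then $T\log(T/z)\le16(2z+\log D)$, where $D=\max\{\deg(u),\deg(v)\}$.

*Proof.* Let $\omega=\min\{w(u),w(v)\}>0$. The increment $b_e$ starts at $\omega/(4D)$ or more, and it is halved at most $2z$ times. By Claim 4.7, it never exceeds $\omega/4$. So the product of the multipliers applied to it is at most $4^zD$.

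Suppose that $v$ is not light in an iteration $t<T$. Then in iteration $t+1$ the value $r(v)$ drops by more than $B(v)/\alpha_t\ge r(v)/(4\alpha_T)$. If this happens $k$ times, then $2^{-z}<r(v)/w(v)\le\exp(-k/(4\alpha_T))$ at the end, so $k<3z\alpha_T$. The same holds for $u$. Hence $b_e$ is multiplied in all iterations $t<T$ except at most $6z\alpha_T\le6\sqrt{Tz}\le T/8$ of them.

There are at least $3T/8$ iterations with $T/2\le t<T$. In at least $T/4$ of these, $b_e$ is multiplied by at least $\lfloor\sqrt{T/(2z)}\rfloor\ge(T/z)^{1/4}$. Therefore $(T/z)^{T/16}\le4^zD$. ◁

**Proof of Lemma 4.2.** Let $\tau(D)$ be the least integer $T\ge2^{12}z$ with $T\log(T/z)>16(2z+\log D)$. By Claim 4.8, the edge $uv$ has a tight endpoint after $\tau(D)$ iterations, and it is not used afterwards. By Claim 4.7, $y$ is a packing.

To bound $\tau(D)$, put $x=(\log D)/z$ and $h=1+x/\log(2+x)$. Since $\log(2+x)\le2\sqrt{2+x}$, we have $h\ge\frac12\sqrt{2+x}$. For $T=\lceil2^{12}zh\rceil$ this gives
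$$T\log(T/z)\ \ge\ 2^{11}zh\log(2+x)\ \ge\ 2^{11}z(1+x)\ >\ 16z(2+x).$$
Thus $\tau(D)=O(zh)$. ◀

**Proof of Theorem 4.6.** Take $\beta=\varepsilon/(1+\varepsilon)$, so that $z=\Theta(L)$. The cover $C$ of tight nodes satisfies $(1-\beta)w(C)\le2y(E)\le2\,\mathrm{OPT}$, which gives ratio $2(1+\varepsilon)$.

Apply Lemma 3.1 with $b=O(1)$ and $T_{uv}=2\tau(\max\{\deg(u),\deg(v)\})$. The resulting algorithm converges in $O(\tau(\Delta))$ rounds. If $\varepsilon\ge1/\mathrm{poly}(n)$, then $T_{uv}=O(\log n)$, which gives the bounds on messages and storage. ◀

### 4.3 Heavy Independent Sets

It remains to prove Lemma 4.3. Give each edge the *cost* $c(uv)=\min\{w(u),w(v)\}$. For a subgraph $H=(S,F)$ of $G$ and $\lambda>0$, define
$$\Phi_\lambda(H)=w(S)-\lambda\,c(F),\qquad\text{where } c(F)=\sum_{e\in F}c(e).$$
Then $\Phi_{1/\Delta}(G)\ge w(V)/2$, because $c(E)\le\Delta\,w(V)/2$. We will find an induced subgraph for which $\Phi_1$ is large, and then delete the lighter endpoint of each of its edges.

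**Overview of the algorithm.** Keeping each node with probability $1/2$ yields a subgraph whose expected $\Phi_{2\lambda}$ equals $\Phi_\lambda(H)/2$. Given a proper coloring, this step can be derandomized one color at a time. To reduce the number of colors, we set aside a cheap set of edges and compensate by lowering $\lambda$ slightly.

The potential, the halving step and the adjustment of $\lambda$ follow [12, 14]. The color reduction is Kuhn's polynomial construction [19], in the weighted form of [16]. The new ingredient is the recursion. A call responsible for $s$ halving steps uses colors of $O(s)$ bits and sets aside only a $2^{-\Omega(s)}$ fraction of the cost. Its coloring therefore remains usable throughout all $s$ steps.

Let $\theta=\eta/3$. Let $m$ be the least integer with $4^{m-2}\ge5/\theta$ and $2^m\ge\kappa$, where $\kappa$ is the constant of Lemma 2.1. Then $2^{6m}=O(\eta^{-3})$. For integers $s\ge1$, put
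$$a_s=\frac{2^s}{(1+\theta)^{s-1}}.$$

> **Algorithm 3** $\mathtt{Thin}(s,H,\varphi,\lambda)$. Here $H=(S,F)$, and $\varphi:S\to\{0,1\}^{6ms}$ is a proper coloring of $H$. The procedure returns a subset of $S$.
>
> *If $s=1$:*
>
> 1. Set $x_v=1/2$ for all $v\in S$.
> 2. Process the $2^{6m}$ colors, one per round. A node $v$ of the current color sets $x_v=1$ if $w(v)\ge2\lambda\sum_{u:\,uv\in F}c(uv)x_u$, and sets $x_v=0$ otherwise. It announces $x_v$.
> 3. Return $\{v\in S:x_v=1\}$.
>
> *If $s\ge2$:*
>
> 4. Read $\varphi(v)$ as a polynomial $p_v$ of degree at most 5 over the field with $2^{ms}$ elements. Node $v$ picks the first field element $\xi_v$ that minimizes the total cost of the edges $uv\in F$ with $p_u(\xi_v)=p_v(\xi_v)$. It announces the new color $\psi(v)=(\xi_v,p_v(\xi_v))$.
> 5. Let $M\subseteq F$ be the set of edges whose endpoints have the same new color. Put $H'=(S,F\setminus M)$, $\lambda'=\lambda/(1+\theta)$, $s_1=\lceil s/2\rceil$ and $s_2=\lfloor s/2\rfloor$.
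> 6. Compute $S_1=\mathtt{Thin}(s_1,H',\psi,\lambda')$.
> 7. Return $S_2=\mathtt{Thin}(s_2,H'[S_1],\psi,a_{s_1}\lambda')$.

The recursive calls are legal. The coloring $\psi$ is proper on $H'$. Its colors have $2ms\le6ms_2\le6ms_1$ bits, so they can be padded with zeros to the required length.

**Analysis.**

▷ **Claim 4.9.** In step 5, $c(M)\le\theta\,4^{-s}c(F)$.

*Proof.* Adjacent nodes of $H$ have distinct polynomials, which agree on at most 5 points. By averaging, the cost minimized by $v$ is at most $5\cdot2^{-ms}$ times the total cost of its edges in $F$. An edge $uv\in M$ has $\xi_u=\xi_v$ and $p_u(\xi_v)=p_v(\xi_v)$, so it contributes to the minimized cost at both endpoints. Summing over the nodes gives $2c(M)\le5\cdot2^{-ms}\cdot2c(F)$. Finally, $2^{(m-2)s}\ge4^{m-2}\ge5/\theta$, since $s\ge2$. ◁

▷ **Claim 4.10.** The set $S'$ returned by $\mathtt{Thin}(s,H,\varphi,\lambda)$ satisfies $\Phi_{a_s\lambda}(H[S'])\ge2^{-s}\Phi_\lambda(H)$.

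*Proof.* We use induction on $s$. For $s=1$, consider
$$\Psi(x)=\sum_{v\in S}w(v)x_v-2\lambda\sum_{uv\in F}c(uv)\,x_ux_v.$$
Initially $\Psi=\Phi_\lambda(H)/2$. Each color class is independent in $H$, so $\Psi$ is affine in the variables of that class. Step 2 sets these variables to maximize $\Psi$ over $[0,1]$, so $\Psi$ never decreases. At the end, $\Psi=\Phi_{2\lambda}(H[S'])$, and $a_1=2$.

Now let $s\ge2$. Note that $a_{s_1}a_{s_2}\lambda'=a_s\lambda$. The induction hypothesis for the two calls gives
$$\Phi_{a_s\lambda}(H'[S_2])\ \ge\ 2^{-s_2}\,\Phi_{a_{s_1}\lambda'}(H'[S_1])\ \ge\ 2^{-s}\,\Phi_{\lambda'}(H')\ \ge\ 2^{-s}\big(w(S)-\lambda'c(F)\big).$$
Restoring the edges of $M$ lowers the left side by at most $a_s\lambda\,c(M)$. We have $a_s\lambda=a_{s_1}a_{s_2}\lambda'\le2^s\lambda'$. By Claim 4.9, the loss is therefore at most $2^{-s}\theta\lambda'c(F)$. Hence
$$\Phi_{a_s\lambda}(H[S_2])\ \ge\ 2^{-s}\big(w(S)-(1+\theta)\lambda'c(F)\big)\ =\ 2^{-s}\Phi_\lambda(H).\qquad◁$$

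**Proof of Lemma 4.3.** Let $s=\lceil(1+\eta)\log\Delta\rceil$, and compute a coloring $\varphi$ by Lemma 2.1. Since $\kappa\Delta^2\le2^{6ms}$, its colors fit in $6ms$ bits. Compute $S=\mathtt{Thin}(s,G,\varphi,1/\Delta)$.

Order the nodes by weight, breaking ties by identifier. Obtain $I$ by deleting from $S$ every node that has a later neighbor in $S$. Then $I$ is independent. Each deleted node is the earlier endpoint of an edge of $G[S]$ whose cost equals its weight, and these edges are distinct. So $w(I)\ge\Phi_1(G[S])$.

We have $\log(1+\theta)\le\eta/2\le\eta/(1+\eta)$. Thus
$$a_s\ \ge\ 2^{s(1-\log(1+\theta))}\ \ge\ 2^{s/(1+\eta)}\ \ge\ \Delta.$$
The potential $\Phi_\lambda$ is nonincreasing in $\lambda$, and $2^s<2\Delta^{1+\eta}$. Claim 4.10 now yields
$$w(I)\ \ge\ \Phi_{a_s/\Delta}(G[S])\ \ge\ 2^{-s}\,\Phi_{1/\Delta}(G)\ \ge\ \frac{w(V)}{4\Delta^{1+\eta}}.$$

It remains to bound the running time. The schedule of calls and their values of $\lambda$ depend only on $\Delta$ and $\eta$, so all nodes know them. From the announcements, each node of the current subgraph knows its incident edges in that subgraph and the colors of their other endpoints.

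The recursion tree has $s$ leaves and $s-1$ internal calls. A leaf takes $2^{6m}$ rounds with one-bit messages. An internal call announces one color of $O(m\log\Delta)$ bits, which takes $O(m)$ rounds. Together with the initial coloring and the final deletions, the total is $O(2^{6m}s+\log^*n)=O(\eta^{-3}\log\Delta+\log^*n)$ rounds. ◀

## 5 Discussion

Lemma 3.1 is not specific to vertex cover. For example, combined with Lemma 4.3 it gives a self-stabilizing $4\Delta^{1+\eta}$-approximation for maximum weight independent set in $O(\log\Delta+\log^*n)$ rounds, under the assumptions of Theorem 4.1(a). This trades a factor $4\Delta^\eta$ in the ratio for an exponentially better dependence on $\Delta$ than in [10, Theorem 4.7].

Two questions remain. The first is whether ratio $2-\Omega(1/\Delta)$ is attainable in $O(\log\Delta+\log^*n)$ rounds. By Claim 4.5, it would suffice to find an independent set of weight $\Omega(w(V)/\Delta)$ in that time. The second is whether Theorem 4.1 can be achieved with only $O(\log n)$ bits of storage per incident edge.
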